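# A short proof of the approximation bounds for nonnegative polynomial optimization over unit spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the maximization over the unit sphere of the form defined by a nonnegative symmetric tensor of order $d\geqslant 3$ and dimension $n$. We give a short proof that a feasible point attaining at least $n^{-(d-2)/4}$ times the optimal value can be found in polynomial time, under the usual convention that leading eigenpairs of symmetric matrices are polynomial-time computable. This implies the main theorem of Zhang, Zhou, Caccetta, and Alqahtani (2017), and removes both the factor $d!d^{-d}$ and the distinction between even and odd orders from it. The proof needs only compactness and the Cauchy–Schwarz inequality. It also yields their bound for nonnegative bi-quadratic optimization.

**Keywords** Nonnegative tensor, polynomial optimization, approximation bound, root mean square

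**MSC** 15A69, 90C26, 90C59

## 1 Introduction

Let $\mathscr A=(a_{i_1\cdots i_d})$ be a real tensor of order $d$, with each index running from $1$ to $n$. We call $\mathscr A$ *nonnegative* if all its entries are nonnegative, and *symmetric* if permuting the indices does not change an entry. For $v^{(1)},\dots,v^{(d)}\in\mathbb R^n$, write

$$\mathscr A v^{(1)}\cdots v^{(d)}=\sum_{i_1,\dots,i_d=1}^n a_{i_1\cdots i_d}\,v^{(1)}_{i_1}\cdots v^{(d)}_{i_d}.$$

A repeated vector is written as a power, and $F_{\mathscr A}(x):=\mathscr Ax^d$. Similarly, a tensor $\mathscr B=(b_{ijkl})$, $1\leqslant i,j\leqslant n$, $1\leqslant k,l\leqslant m$, is *partially symmetric* if $b_{ijkl}=b_{jikl}=b_{ijlk}$. It defines the form $G_{\mathscr B}(x,y):=\sum_{i,j,k,l} b_{ijkl}x_ix_jy_ky_l$. Our subject is the pair of problems

$$\begin{aligned}
&\text{(P1)}\quad f_{\max}:=\max\{F_{\mathscr A}(x):\ x\in\mathbb R^n,\ \|x\|=1\},\\
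&\text{(P2)}\quad G_{\max}:=\max\{G_{\mathscr B}(x,y):\ x\in\mathbb R^n,\ y\in\mathbb R^m,\ \|x\|=\|y\|=1\}.
\end{aligned}$$

Both are NP-hard in general [6,8]. We assume throughout that $\mathscr A$ is nonnegative and symmetric, and that $\mathscr B$ is nonnegative and partially symmetric. The optimal values are then nonnegative, and approximations are measured as follows.

**Definition 1.1** [8,12] Let $0<C\leqslant 1$, and consider a maximization problem with optimal value $g_{\max}\geqslant0$. A *$C$-bound approximation algorithm* returns, in polynomial time, a number in $[Cg_{\max},g_{\max}]$. A *$C$-bound approximation solution* is a feasible point whose objective value lies in this interval.

As in [12], we work with real arithmetic, including square roots, and regard the largest eigenvalue of a symmetric matrix and an associated unit eigenvector as computable in polynomial time. Inexact eigenvectors are treated in Section 3.

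For tensors of arbitrary sign, guarantees of order $n^{-(d-2)/2}$ and $(n^{-1}\log n)^{(d-2)/2}$ were obtained in [6] and [10]. For nonnegative tensors, the bound $n^{-(d-2)/2}$ of [13] was improved by Zhang, Zhou, Caccetta, and Alqahtani [12, Theorem 2.5], whose result is restated as Corollary 2.1 below. Their proof is an induction on $d$, with separate base cases for the two parities. It uses the Gershgorin bound, a polarization lemma from [6], and the equality of the symmetric and multilinear optimal values, which goes back to Banach [1].

Bhattiprolu et al. [3] reached the exponent $(d-2)/4$ for both parities, up to factors depending on $d$, by means of weak decoupling and folded polynomials. They also obtained a trade-off between accuracy and running time, which we do not pursue. A shorter proof of their theorem for polynomials of arbitrary sign, where the exponent is $(d-2)/2$, was recently given in [7]. Table 1 lists the bounds relevant here.

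**Table 1** Bounds for (P1) with $\mathscr A$ nonnegative and symmetric, $d\geqslant3$

| source | bound for the value | bound for a feasible point |
|---|---|---|
| [12], $d$ even | $n^{-(d-2)/4}$ | $d!d^{-d}n^{-(d-2)/4}$ |
| [12], $d$ odd | $n^{-(d-1)/4}$ | $d!d^{-d}n^{-(d-1)/4}$ |
| [3], $n\geqslant 2d$ | $\Omega_d(n^{-(d-2)/4})$ | $\Omega_d(n^{-(d-2)/4})$ |
| Theorem 2.1 | $n^{-(d-2)/4}$ | $n^{-(d-2)/4}$ |

Our proof uses no induction, no parity cases, no polarization, and none of the results just cited. Its main step is the inequality $\sum_J q_J^2\leqslant(\max_J q_J)\sum_J q_J$ for nonnegative numbers. This shows that it is enough to inspect the matrix slices of $\mathscr A$ and their sum. A feasible point is then obtained, without loss, by taking a root mean square of vectors.

Several ingredients have earlier sources.

- Contracting with coordinate vectors and the all-ones vector, and leaving a quadratic form to an eigenvalue computation, is the approach of [3,12]. Our estimate is in the spirit of Schur's bound on a matrix norm by row and column sums; see [9] for tensor versions.
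- The rounding inequality, Lemma 2.1, is known. Wei and Severini [11] derived it from the permanent inequality of Carlen, Lieb, and Loss [4]. Root mean squares are also used for rounding in [2].
- We prove Lemma 2.1 directly by symmetrizing two vectors at a time. A pairwise symmetrization with normalized sums appears in [5], and the heat flow argument of [4] averages squares in a continuous way.

Section 2 contains the complete proof for (P1), followed by its adaptation to (P2). Section 3, which is not needed for these results, reduces the cost of the algorithm.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $|x|$ is the vector of absolute values of the entries of $x$. The coordinate vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $u:=(e_1+\cdots+e_n)/\sqrt n$. We write $\mathscr Av^{(1)}\cdots v^{(d-2)}$ for the symmetric matrix $M$ such that $x^{\mathrm T}My=\mathscr Av^{(1)}\cdots v^{(d-2)}xy$ for all $x,y$. The *root mean square* of $v^{(1)},\dots,v^{(d)}$ is the vector $z$ given by

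$$z_i=\Big(\frac1d\sum_{k=1}^d\big(v^{(k)}_i\big)^2\Big)^{1/2},\quad 1\leqslant i\leqslant n.$$

If every $v^{(k)}$ is a unit vector, then so is $z$.

## 2 Approximation bounds for (P1) and (P2)

One lemma is needed.

**Lemma 2.1** *Let $\mathscr A$ be a nonnegative symmetric tensor of order $d\geqslant2$, and let $z$ be the root mean square of $v^{(1)},\dots,v^{(d)}\in\mathbb R^n$. Then*

$$\mathscr Av^{(1)}\cdots v^{(d)}\leqslant\mathscr Az^d.$$

*Proof* The $d$-tuples of nonnegative vectors with root mean square $z$ form a compact set, which contains $(|v^{(1)}|,\dots,|v^{(d)}|)$. Among the tuples maximizing the multilinear form of $\mathscr A$ on this set, choose one for which the sum of all entries is largest.

Let $x,y$ be any two members of this tuple, and let $s$ be their root mean square. Contracting $\mathscr A$ with the other $d-2$ members gives a nonnegative symmetric matrix $M$. By the Cauchy–Schwarz inequality, $x_iy_j+y_ix_j\leqslant2s_is_j$, so

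$$x^{\mathrm T}My=\frac12\sum_{i,j}M_{ij}(x_iy_j+y_ix_j)\leqslant s^{\mathrm T}Ms.$$

Replacing $x,y$ by $s,s$ preserves the root mean square of the tuple, and hence gives another maximizer. But $2s_i\geqslant x_i+y_i$, with equality only if $x_i=y_i$. Our choice of tuple therefore forces $x=y$. Thus all its members are equal, and so they equal $z$. It follows that

$$\mathscr Av^{(1)}\cdots v^{(d)}\leqslant\mathscr A|v^{(1)}|\cdots|v^{(d)}|\leqslant\mathscr Az^d.\qquad\square$$

The algorithm for (P1) is as follows.

**Algorithm 2.1**

**Step 0** The input is a nonnegative symmetric tensor $\mathscr A$ of order $d\geqslant3$ and dimension $n$.

**Step 1** Compute the largest eigenvalue of each of the matrices

$$\mathscr Au^{d-2}\quad\text{and}\quad\mathscr Ae_{j_1}\cdots e_{j_{d-2}},\quad1\leqslant j_1,\dots,j_{d-2}\leqslant n.\tag{1}$$

Let $\lambda$ be the greatest of these numbers. Let $\mathscr Av^{(1)}\cdots v^{(d-2)}$ be a matrix in (1) attaining it, with associated unit eigenvector $y$.

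**Step 2** Return the root mean square $\overline x$ of the $d$ vectors $v^{(1)},\dots,v^{(d-2)},y,y$.

The list (1) consists of the $n^{d-2}$ matrix slices of $\mathscr A$ and a multiple of their sum. The running time is therefore polynomial in $n^d$, the number of entries of $\mathscr A$. We can now prove the main result.

**Theorem 2.1** *Let $\mathscr A$ be a nonnegative symmetric tensor of order $d\geqslant3$ and dimension $n$. Then Algorithm* 2.1 *returns a unit vector $\overline x$ with*

$$n^{-(d-2)/4}f_{\max}\leqslant F_{\mathscr A}(\overline x)\leqslant f_{\max}.$$

*Proof* As a root mean square of unit vectors, $\overline x$ is a unit vector. By Lemma 2.1,

$$\lambda=\mathscr Av^{(1)}\cdots v^{(d-2)}y^2\leqslant F_{\mathscr A}(\overline x)\leqslant f_{\max}.\tag{2}$$

Let $x$ be optimal for (P1). Since $F_{\mathscr A}(x)\leqslant F_{\mathscr A}(|x|)$, we may take $x$ nonnegative. For $J=(j_1,\dots,j_{d-2})\in\{1,\dots,n\}^{d-2}$, put

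$$x_J=x_{j_1}\cdots x_{j_{d-2}},\qquad q_J=\mathscr Ae_{j_1}\cdots e_{j_{d-2}}x^2.$$

Every matrix $M$ in (1) satisfies $0\leqslant x^{\mathrm T}Mx\leqslant\lambda$. Hence

$$0\leqslant q_J\leqslant\lambda,\qquad\sum_Jq_J=n^{(d-2)/2}\mathscr Au^{d-2}x^2\leqslant n^{(d-2)/2}\lambda.$$

Since $\sum_Jx_J^2=\|x\|^{2(d-2)}=1$, the Cauchy–Schwarz inequality gives

$$f_{\max}^2=\Big(\sum_Jx_Jq_J\Big)^2\leqslant\sum_Jq_J^2\leqslant\lambda\sum_Jq_J\leqslant n^{(d-2)/2}\lambda^2.\tag{3}$$

Taking square roots and using (2) completes the proof. $\square$

**Corollary 2.1** [12, Theorem 2.5] *Let $\mathscr A$ be nonnegative and symmetric, with $d\geqslant3$. Put $\alpha=(d-2)/4$ for even $d$ and $\alpha=(d-1)/4$ for odd $d$. Then* (P1) *has an $n^{-\alpha}$-bound approximation algorithm, and a $d!d^{-d}n^{-\alpha}$-bound approximation solution can be found in polynomial time.*

*Proof* Return $F_{\mathscr A}(\overline x)$ and $\overline x$, respectively, and note that $d!d^{-d}n^{-\alpha}\leqslant n^{-\alpha}\leqslant n^{-(d-2)/4}$. $\square$

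We turn to (P2). After exchanging the roles of $x$ and $y$ if necessary, we have $n\leqslant m$. For $v,w\in\mathbb R^n$, let $\mathscr B(v,w)$ be the symmetric $m\times m$ matrix with $(k,l)$ entry $\sum_{i,j}b_{ijkl}v_iw_j$.

**Algorithm 2.2**

**Step 0** The input is a nonnegative partially symmetric tensor $\mathscr B$ with $n\leqslant m$.

**Step 1** Among $\mathscr B(u,u)$ and $\mathscr B(e_i,e_j)$, $1\leqslant i,j\leqslant n$, find a matrix $\mathscr B(v,w)$ whose largest eigenvalue $\lambda$ is greatest. Compute an associated unit eigenvector $y^*$.

**Step 2** Return $(\overline x,\overline y)$, where $\overline x$ is the root mean square of $v,w$, and $\overline y=|y^*|$.

This algorithm solves $n^2+1$ eigenvalue problems of size $m$, and it attains the bound of [12, Theorem 2.1].

**Theorem 2.2** *For nonnegative partially symmetric $\mathscr B$, Algorithm* 2.2 *returns a $(\min\{n,m\})^{-1/2}$-bound approximation solution of* (P2).

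*Proof* Both $\overline x$ and $\overline y$ are unit vectors. The matrix $N$ with entries $N_{ij}=\sum_{k,l}b_{ijkl}\overline y_k\overline y_l$ is nonnegative and symmetric. Since $\mathscr B(v,w)$ is also nonnegative, Lemma 2.1 with $d=2$ gives

$$\lambda\leqslant\overline y^{\mathrm T}\mathscr B(v,w)\overline y=v^{\mathrm T}Nw\leqslant\overline x^{\mathrm T}N\overline x=G_{\mathscr B}(\overline x,\overline y)\leqslant G_{\max}.$$

Take an optimal pair $(x,y)$. Passing to absolute values, we may assume it is nonnegative. The numbers $q_{ij}=y^{\mathrm T}\mathscr B(e_i,e_j)y$ lie in $[0,\lambda]$, and their sum is $n\,y^{\mathrm T}\mathscr B(u,u)y\leqslant n\lambda$. As in (3),

$$G_{\max}^2=\Big(\sum_{i,j}x_ix_jq_{ij}\Big)^2\leqslant\sum_{i,j}q_{ij}^2\leqslant n\lambda^2.$$

Therefore $n^{-1/2}G_{\max}\leqslant\lambda\leqslant G_{\mathscr B}(\overline x,\overline y)$. $\square$

## 3 A cheaper algorithm for (P1)

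Algorithm 2.1 solves $n^{d-2}+1$ eigenvalue problems, whereas [12, Algorithm 2.4] solves $n^{\lfloor(d-1)/2\rfloor}$. The following variant solves at most $2n^{\lfloor(d-1)/2\rfloor}$, and it needs only approximate eigenvectors. Set $k=\lfloor(d-2)/2\rfloor$ and $l=d-2-k=\lfloor(d-1)/2\rfloor$.

**Algorithm 3.1**

**Step 0** The input is a nonnegative symmetric tensor $\mathscr A$ of order $d\geqslant3$ and a number $\theta\in(0,1]$.

**Step 1** Form all the matrices

$$\mathscr Ae_{i_1}\cdots e_{i_k}u^l\quad\text{and}\quad\mathscr Au^ke_{j_1}\cdots e_{j_l},\tag{4}$$

with indices from $1$ to $n$. For each such matrix $M$, find a unit vector $y_M$ for which $y_M^{\mathrm T}My_M$ is at least $\theta$ times the largest eigenvalue of $M$.

**Step 2** Choose $M=\mathscr Av^{(1)}\cdots v^{(d-2)}$ in (4) maximizing $y_M^{\mathrm T}My_M$. Return the root mean square $\overline x$ of $v^{(1)},\dots,v^{(d-2)},y_M,y_M$.

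**Theorem 3.1** *For nonnegative symmetric $\mathscr A$ with $d\geqslant3$, Algorithm* 3.1 *returns a $\theta n^{-(d-2)/4}$-bound approximation solution of* (P1).

*Proof* Let $\lambda$ be the greatest eigenvalue of any matrix in (4). The vector $\overline x$ is a unit vector, and Lemma 2.1 gives $\theta\lambda\leqslant F_{\mathscr A}(\overline x)\leqslant f_{\max}$.

Take $x$ and $q_J$ as in the proof of Theorem 2.1. Split $J=(I,L)$ into its first $k$ and last $l$ indices, so that $x_J=x_Ix_L$, where an empty product equals $1$. By (4),

$$\sum_Lq_{IL}\leqslant n^{l/2}\lambda\quad\text{for every }I,\qquad\sum_Iq_{IL}\leqslant n^{k/2}\lambda\quad\text{for every }L.$$

Since $q_{IL}\geqslant0$ and $\sum_Ix_I^2=\sum_Lx_L^2=1$, the Cauchy–Schwarz inequality gives

$$f_{\max}^2=\Big(\sum_{I,L}x_Ix_Lq_{IL}\Big)^2\leqslant\Big(\sum_{I,L}x_I^2q_{IL}\Big)\Big(\sum_{I,L}x_L^2q_{IL}\Big)\leqslant n^{(d-2)/2}\lambda^2.$$

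Hence $F_{\mathscr A}(\overline x)\geqslant\theta\lambda\geqslant\theta n^{-(d-2)/4}f_{\max}$. $\square$

For even $d$, the two families in (4) coincide, and they are the matrices used in [12, Algorithm 2.4]. For odd $d$, that algorithm uses only the second family. Finally, $d!d^{-d}\leqslant2/9$ for $d\geqslant3$, so the fixed accuracy $\theta=2/9$ already gives the bounds for feasible points in Corollary 2.1.
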